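# Constant-Factor Approximation and the Value of Adaptivity in Risk-Averse Multistage Capacity Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the risk-averse multistage capacity planning model of Yu and Shen (2024). Integer units of capacity are acquired irreversibly, maintained until the end of the horizon, and reallocated to random demand in every period. For metric allocation costs and a common unit size, we give a deterministic polynomial-time 64-approximation algorithm. The ratio holds for every horizon, scenario tree, schedule of maintenance costs and choice of risk parameters. Under stagewise-independent demand the running time is polynomial in the horizon, although the scenario tree is exponentially large. For such demand we also bound the value of adaptivity a priori. A two-stage plan with top-up purchases costs at most twice the multistage optimum, with no assumption on the costs, and the factor two is *tight*. In the risk-neutral metric case, our policy is within a constant factor even of a planner who knows all future demand. Finally, when maintenance costs change proportionally across facilities, we obtain a constant-factor guarantee in every scenario. It therefore covers nested and distributionally robust objectives.

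**Keywords:** Multistage stochastic integer programming; risk-averse optimization; approximation algorithms; prophet inequalities; capacity planning

## 1 Introduction

An operator of charging stations, servers or production tools installs equipment in whole units, pays for its upkeep in every later period, and shares it among customers whose demand moves over time. A multistage stochastic integer program describes this problem faithfully, but its size grows exponentially with the horizon. A two-stage model is far smaller, but it commits to all purchases in advance. Two questions follow. Can a provably good multistage policy be computed efficiently? How much can such a policy gain over a plan fixed in advance?

Huang and Ahmed (2009) studied these questions for expected cost. Yu and Shen (2024) studied them for the expected conditional risk measures (ECRMs) of Homem-de-Mello and Pagnoncelli (2016). They bound the value of the multistage model in terms of solutions to auxiliary programs, and they give a rounding algorithm that is asymptotically optimal in an expanding market. Its worst-case ratio grows with the number of facilities (Example 2), and it solves a linear program (LP) over the whole scenario tree. Their experiments show that the multistage model is worth much less under stagewise independence than under dependence. They leave nested and distributionally robust objectives open.

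Models between the two-stage and multistage extremes are developed by Bodur and Luedtke (2017), Basciftci et al. (2019) and Wang et al. (2026). Under stagewise independence, the SDDiP method of Zou et al. (2019) avoids enumerating the tree. Its recent iteration bounds are linear in the horizon but exponential in the state dimension (Leclère, 2026).

With one period, the problem is soft-capacitated facility location, which has a 2-approximation for metric costs (Mahdian et al., 2006). For $T$ stages, Swamy and Shmoys (2012) obtain a ratio of order $T$ for risk-neutral uncapacitated facility location. Byrka and Srinivasan (2018) remove the dependence on $T$ for covering programs, and treat facility location with two stages. Lattanzi et al. (2026) round fractional uncapacitated solutions online. Gupta et al. (2004) and Garg et al. (2008) give sampling-based constant-factor policies for uncapacitated problems. The present model adds two difficulties. Capacity is *reused*, so its cost cannot be folded into the cost of serving a customer. Also, a rounding that is cheap on average can be expensive in the scenarios that a risk measure emphasizes.

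We make three contributions.

First, we give a 64-approximation for the ECRM model with metric costs and a common unit size (Theorem 3). To our knowledge, no ratio independent of both the horizon and the network size was known, even for expected cost. Under stagewise independence the algorithm never builds the tree.

Second, we bound the value of adaptivity under stagewise independence. Once the two-stage model may make top-up purchases, its worst-case ratio to the multistage model is exactly two (Theorem 1). For metric costs, a common unit size and expected cost, even perfect foresight is worth only a constant factor (Theorem 2 and Corollary 1). Both statements fail under dependence, in line with the contrast that Yu and Shen observed.

Third, for proportional maintenance costs we round in every scenario simultaneously (Theorem 4). This gives a constant factor for nested and distributionally robust objectives on any tree.

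Several ingredients come from earlier work. The LP is an aggregation bound in the sense of Birge (1985), and we filter its solution as in Shmoys et al. (1997). The coloring rule in Lemma 1 is the replica-placement rule of Ko and Rubenstein (2005). Proposition 2 uses a bumping step modeled on Schensted (1961). Theorem 1 uses a simulated history, as in adaptivity-gap proofs for stochastic probing (Bradac et al., 2019). Theorem 2 applies the idea of contention resolution (Chekuri et al., 2014) to a dual solution. Lemma 2 is a version of the uniform-cost rounding result of Lattanzi et al. (2026).

Section 2 sets up the models. Section 3 bounds the value of adaptivity and of foresight. Section 4 presents the algorithms, and Section 5 concludes. All proofs are in Appendix A. We write $[n]=\{1,\dots,n\}$, and all balls are closed.

## 2 Problem Formulations

There are $T$ stages, $M$ facilities and $N$ customer sites. In stage $t$ the planner observes the demand $d_t\in\mathbb R_+^N$, buys $x_t\in\mathbb Z_+^M$ units, and then holds $X_t=x_1+\dots+x_t$. A unit at facility $i$ can serve $h_{ti}>0$ units of demand. The allocation $y_t$ must lie in $Y_t(X_t,d_t)$, where

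$$Y_t(X,d)=\Big\{y\ge0:\ \sum_i y_{ij}=d_j\ \ \forall j,\quad \sum_j y_{ij}\le h_{ti}X_i\ \ \forall i\Big\}.$$

The stage cost is $g_t=f_t\cdot X_t+c_t\cdot y_t$, with deterministic $f_t,c_t\ge0$. Let $F_t=\sum_{s\ge t}f_s$ be the vector of lifetime prices of units bought in stage $t$, with $F_{T+1}=0$.

Each result states which of the following conditions it needs.

- **(M)** *Metric costs:* $c_{tij}=\kappa_t\,\delta(i,j)$, where $\kappa_t\ge0$ and $\delta$ is a metric on the locations of facilities and sites.
- **(U)** *Common unit size:* $h_{ti}=h_t$ for all $i$.
- **(P)** *Proportional maintenance:* $f_{ti}=\beta_t\phi_i$, with $\phi_i>0$, $\beta_t\ge0$ and $\beta_T>0$.

All test instances of Yu and Shen (2024) satisfy the three conditions.

### 2.1 Compressed Scenario Trees

We describe the uncertainty by a rooted tree of depth $T$ in which *parallel arcs are allowed*. Let $\mathcal N$ be the set of non-leaf nodes. A node $m\in\mathcal N$ at depth $t-1$ has a set $\mathcal O(m)$ of outgoing arcs, which are the outcomes of stage $t$. Whenever $m$ and $t$ appear together, they are related in this way.

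Each arc $\omega\in\mathcal O(m)$ has a demand $d_\omega$ and a conditional probability $\pi_\omega>0$. A scenario is a random walk from the root, and $\pi_m$ is the probability that it visits $m$. A policy may depend on all arcs traversed so far.

Without parallel arcs we have an *ordinary* scenario tree. If the nodes form a path, demand is *stagewise independent*, and $TC$ arcs describe $C^T$ scenarios. Running times refer to the size of the compressed tree.

### 2.2 Risk Measures

Let $\rho_m=(1-\lambda_t)\mathbb E+\lambda_t\mathrm{CVaR}_{\alpha_t}$ act on functions of $\omega\in\mathcal O(m)$, with $\lambda_t\in[0,1]$ and $\alpha_t\in(0,1)$. The ECRM objective is $\sum_t\mathbb E[\rho_m(g_t)]$. Here $\rho_m$ is applied to the stage-$t$ outcome with the earlier history fixed. We denote its minimum over all policies by $z^{MS}$.

Our bounds use only that $\rho_m$ is coherent: monotone, convex, translation invariant and positively homogeneous. The specific form makes the relaxations linear programs.

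We also consider the *nested* objective $\rho(g_1+\rho(g_2+\cdots))$. The objective is the ECRM unless stated otherwise.

### 2.3 Plans with Top-Ups and an Aggregated Relaxation

A *plan* assigns to each $m\in\mathcal N$ a capacity vector $S_m$ for stage $t$, and is nondecreasing along the tree. After seeing $\omega$, the planner may buy a *top-up* $x_\omega$. A top-up is maintained until the end of the horizon, but the model counts on it only in its own stage. The best policy of this form has value

$$z^{TU}=\min\ \sum_{m\in\mathcal N}\pi_m\Big[f_t\cdot S_m+\sum_{\omega\in\mathcal O(m)}\pi_\omega F_{t+1}\cdot x_\omega+\rho_m\big(f_t\cdot x_\omega+c_t\cdot y_\omega\big)\Big], \tag{1}$$

over integer plans, $x_\omega\in\mathbb Z_+^M$ and $y_\omega\in Y_t(S_m+x_\omega,d_\omega)$.

Under stagewise independence we write $S_t$ and $\rho_t$, and (1) is a two-stage model. Setting $x=0$ gives the two-stage model of Yu and Shen, with value $z^{TS}$. Hence $z^{MS}\le z^{TU}\le z^{TS}$. The nested cost of a plan with top-ups is then

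$$\sum_t\big[f_t\cdot S_t+\rho_t(F_t\cdot x_\omega+c_t\cdot y_\omega)\big]. \tag{2}$$

For an arc $\omega$ from $m$ to $n$, let $\bar\pi_\omega=\pi_m\pi_\omega/\pi_n$. Our lower bound is the following LP in continuous variables:

$$\begin{aligned}z^{LP}=\min\ &\sum_{m\in\mathcal N}\pi_m\big[f_t\cdot S_m+\rho_m(f_t\cdot x_\omega+c_t\cdot y_\omega)\big]\\ \text{s.t. }\ &x_\omega\ge0,\quad y_\omega\in Y_t(S_m+x_\omega,d_\omega),\quad y_{\omega ij}\le d_{\omega j}(S_{mi}+x_{\omega i}),\\ &S_{\rm root}=0,\qquad S_n=S_m+\sum_{\omega:\,m\to n}\bar\pi_\omega x_\omega .\end{aligned} \tag{3}$$

**Proposition 1.** $z^{LP}\le z^{MS}$.

## 3 Value of Adaptivity in Risk-Averse Capacity Planning

The ratio $z^{TS}/z^{MS}$ is unbounded for a simple reason: a plan without top-ups must cover the rarest demand in advance. We show that under stagewise independence this is the only source of an unbounded ratio.

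### 3.1 A Tight Bound on the Value of Multistage Planning

**Theorem 1.** *For arbitrary $f$, $c$ and $h$, we have $z^{TU}\le2z^{MS}$. Under stagewise independence the same bound holds for the nested objective, with (2) as the objective of (1).*

Under stagewise independence, the value of multistage planning is therefore bracketed by two-stage quantities:

$$z^{TS}-z^{TU}\ \le\ z^{TS}-z^{MS}\ \le\ z^{TS}-z^{TU}/2 .$$

**Example 1** (the factor two is tight). Take $M$ locations at mutual distance 1, each with a facility and a site. Let $T=3$, $h=1$, $\lambda=0$, $f_1=f_2=0$, $f_3=\mathbf 1$, $\kappa_2=1$ and $\kappa_3=0$. Stage 1 has no demand. Stage 2 has unit demand at a uniformly random site, and stage 3 has unit demand at a fixed site. Buying one unit where the stage-2 demand appears gives $z^{MS}=1$.

Suppose the plan $S_2$ has $s$ units. The plan and the stage-3 top-up together cost at least $\max\{s,1\}$. With probability at least $1-s/M$, the stage-2 site has no planned unit, and serving it costs at least 1 more. Hence $z^{TU}\ge2-1/M$.

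### 3.2 A Bound on the Value of Perfect Foresight

Let $z^{PI}$ be the expected optimal total cost of a planner who sees the whole scenario before stage 1.

**Theorem 2.** *Assume (M), (U), stagewise independence and $\lambda=0$. Then $z^{LP}\le30\,z^{PI}$.*

Corollary 1 turns this into a guarantee for an implementable policy.

**Remark 1.** Both conclusions need independence. Take one facility with $h=1$, $c=0$, $\lambda=0$, $f_T=1$ and all other $f_t=0$. Let demand equal 1 in every stage with probability $1/T$, and 0 in every stage otherwise. Then $z^{MS}=1/T$, whereas (1) has value 1 if the plan may depend only on $t$.

Moreover, online facility location is a special case of the model satisfying (M) and (U). The random request sequence of Fotakis (2008) gives $z^{MS}/z^{PI}=\Omega(\log T/\log\log T)$.

## 4 Approximation Algorithms

Some structure is needed for a constant ratio. Without (M), a single stage encodes set cover. With arbitrary $h_{ti}$, a single site encodes set cover, with one stage for each element. Under (M) and (U) the model still contains metric uncapacitated facility location, which has no approximation scheme unless P = NP (Guha and Khuller, 1999).

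**Example 2.** Take one stage and $M$ locations at mutual distance $\varepsilon$. Each has unit demand and a facility with $f=1$ and $h=M$. The LP used by Yu and Shen buys $1/M$ of a unit at each location. Their algorithm rounds this up to $M$ units and never revises it. The optimum is at most $1+M\varepsilon$.

A good rounding must therefore pool fractional capacity across facilities, without knowing which demands will later use it.

### 4.1 An Online Pooling Subproblem

We represent fractional capacity by points that arrive one at a time in a metric space. Several points may share a location.

**Proposition 2.** *Let $K$ be a positive integer. There is an online procedure, with a seed uniform in $[K]^2$, that places units at points that have arrived and never removes them. It runs in time polynomial in $K$ and the number of points, and has the following properties.*

*(i) Each point receives at most $3/K$ units in expectation.*

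*(ii) For every seed and at every time, there is a partial assignment of points to units with at most $2K$ points per unit. In every ball of radius $r$, all but at most $K$ of the points are assigned to units within distance $9r$ of the center.*

Property (i) does not mention prices, so it controls any maintenance schedule. Property (ii) does not mention demands, so the units can be reused in every later stage. The $K$ exceptions do no harm, because the inequality $y_{\omega ij}\le d_{\omega j}(S_{mi}+x_{\omega i})$ spreads each customer over many more points.

### 4.2 The Algorithm and Its Guarantee

Let $K=90M$ and $\Gamma=633M$. We *round* a vector $X\in\mathbb R_+^M$ as follows. Create $\lfloor\Gamma X_i\rfloor$ points at facility $i$, and feed the first $10\Gamma$ of them to Proposition 2. Any remaining points are *surplus*. They are assigned to dedicated units at $i$, one unit per $2K$ surplus points, rounded up. If $X$ increases, points and units are only added.

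**Algorithm 1.**

1. Solve (3) to obtain $(S,x,y)$.
2. For each seed, round $S_m$ incrementally down the tree to obtain an integer plan $\hat S$. Keep the seed that minimizes $\sum_m\pi_mf_t\cdot\hat S_m$.
3. For each arc $\omega$, round $x_\omega$ from scratch to obtain $\hat x_\omega$. Keep the seed that minimizes $\frac{f_t\cdot\hat x_\omega}{f_t\cdot x_\omega}+\frac{F_{t+1}\cdot\hat x_\omega}{F_{t+1}\cdot x_\omega}$, where $0/0=0$.
4. Let $\hat y_\omega$ be a cheapest allocation in $Y_t(\hat S_m+\hat x_\omega,d_\omega)$.

Each fractional purchase is thus rounded twice: at once as a top-up, and one stage later as part of the plan. The first rounding is cheap in every outcome. The second is cheap only on average, but it is known before the next outcome, so the conditional risk measure does not amplify it.

**Theorem 3.** *Assume (M).*

*(a) Under (U), for every compressed tree and all maintenance costs, Algorithm 1 runs in deterministic polynomial time and returns a feasible integer policy of cost at most $64\,z^{LP}\le64\,z^{MS}$.*

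*(b) Under (P) and stagewise independence, the same guarantee can be achieved for arbitrary unit sizes $h_{ti}=h_i$.*

Combining Theorems 2 and 3 gives a prophet inequality.

**Corollary 1.** *Assume (M), (U), stagewise independence and $\lambda=0$. Then Algorithm 1 returns a two-stage plan with top-ups whose expected cost is at most $1920\,z^{PI}$.*

### 4.3 Other Risk Measures

On an ordinary tree, a feasible solution of (3) is a fractional policy. Its stage cost on an arc $\omega:m\to n$ is $f_t\cdot S_n+c_t\cdot y_\omega$.

**Theorem 4.** *Assume (M), (U) and (P), and let the tree be ordinary. Any feasible solution of (3) can be converted in deterministic polynomial time into an integer policy whose stage cost on every arc is at most 81 times the fractional one.*

The factor 81 passes through every monotone, positively homogeneous functional of $(g_1,\dots,g_T)$. Examples are nested risk, CVaR of total cost, and worst-case expectation over an ambiguity set. We obtain an 81-approximation whenever the functional can be minimized in polynomial time over the constraints of (3). For the first two examples that problem is an LP.

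## 5 Conclusion

With metric costs and a common unit size, risk-averse multistage capacity planning can be approximated within a constant that depends on neither the horizon nor the risk parameters. Under stagewise independence, a two-stage plan with top-ups loses a factor of exactly two in the worst case. In the risk-neutral metric case, perfect foresight is worth only a constant factor.

The constants other than two are not optimized, and we have not tested the algorithms numerically. We leave open whether a constant ratio holds on general trees with unequal unit sizes, or with nested risk and non-proportional maintenance costs.

## Appendix A: Proofs

By translation invariance, the ECRM cost of any policy equals

$$\sum_t\mathbb E\big[f_t\cdot X_{t-1}+\rho_m(f_t\cdot x_t+c_t\cdot y_t)\big],\qquad\text{and}\qquad\sum_tf_t\cdot X_{t-1}=\sum_tF_{t+1}\cdot x_t. \tag{4}$$

### Proof of Proposition 1

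An integer policy satisfies $y_{tij}\le d_{tj}X_{ti}$, because $y_{tij}>0$ forces $X_{ti}\ge1$. Set

$$S_m=\mathbb E[X_{t-1}\mid m\text{ is visited}],\qquad (x_\omega,y_\omega)=\mathbb E[(x_t,y_t)\mid\omega\text{ is traversed}].$$

Given a visit to $m$, the next arc is independent of the earlier arcs. Averaging the policy's constraints over the earlier arcs therefore gives those of (3). By (4) and the convexity of $\rho_m$, averaging does not increase the objective. ∎

### Proof of Theorem 1

Fix an optimal policy. For each non-root node, independently choose one incoming arc, taking $\omega$ with probability $\bar\pi_\omega$. The chosen arcs define a history $H_m$ leading to each node $m$. It has the law of the true history given a visit to $m$, and it extends the history of the parent of $m$.

Let $S_m=X_{t-1}(H_m)$, and let $(x_\omega,y_\omega)$ be the policy's decisions after the history $(H_m,\omega)$. This solution is feasible for (1). By (4), the first and third terms of (1) have total expectation $z^{MS}$. The second term has expectation $\sum_t\mathbb E[F_{t+1}\cdot x_t]\le z^{MS}$. Some choice of arcs therefore costs at most $2z^{MS}$.

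For the nested objective, let $b_t=F_t\cdot x_t+c_t\cdot y_t$, so that $\sum_tb_t=\sum_tg_t$. Define

$$V_{T+1}=0,\qquad V_t(H)=\rho_t\big(b_t(H,\cdot)+V_{t+1}(H,\cdot)\big).$$

By translation invariance, nested risk depends only on total cost, so $V_1=z^{MS}$.

A coherent risk measure on a finite space is a maximum of expectations. Generate histories $H_1=\emptyset,H_2,\dots,H_{T+1}$ by drawing the stage-$t$ outcome from a distribution that attains this maximum for $b_t(H_t,\cdot)$. Then

$$V_t(H_t)\ge\rho_t(b_t(H_t,\cdot))+\mathbb E[V_{t+1}(H_{t+1})\mid H_t].$$

Summing over $t$ gives

$$\mathbb E\sum_tb_t(H_{t+1})=\mathbb E\sum_t\rho_t(b_t(H_t,\cdot))\le z^{MS}.$$

Define the plan and top-ups from $H_t$ as before. By (4), the plan costs at most $\sum_tb_t(H_{t+1})$. Hence (2) has expectation at most $2z^{MS}$. ∎

### Proof of Theorem 2

We may assume $\kappa_t>0$. Adding $\varepsilon$ to every $\kappa_t$ does not decrease $z^{LP}$, and increases $z^{PI}$ by $O(\varepsilon)$.

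**Step 1: a dual solution.** Here (3) minimizes $\sum_t\mathbb E[F_t\cdot x_t+c_t\cdot y_t]$ with $S_t=\sum_{s<t}\mathbb Ex_s$. Dualize the demand equations with multipliers $\kappa_t\gamma_{tj}$, which depend only on the stage-$t$ outcome. Define

$$v_t(i)=\kappa_t\max\Big\{\sum_j(\gamma_{tj}-\delta(i,j))w_j:\ 0\le w_j\le d_{tj},\ \sum_jw_j\le h_t\Big\}\ge0.$$

Minimizing the Lagrangian over $y$ leaves

$$\mathbb E\sum_{t,j}\kappa_td_{tj}\gamma_{tj}+\mathbb E\sum_{t,i}x_{ti}\Big(F_{ti}-v_t(i)-\sum_{s>t}\mathbb Ev_s(i)\Big).$$

By LP duality, for some $\gamma$ the first term equals $z^{LP}$ and every coefficient of $x$ is nonnegative. In particular,

$$v_t(i)\le F_{ti}\ \text{ in every outcome},\qquad\sum_{s\ge t}\mathbb Ev_s(i)\le F_{ti}. \tag{5}$$

The function $v_t$ is $\kappa_th_t$-Lipschitz in $i$.

A *request* is a pair $a=(t,j_a)$ with $d_a:=d_{tj_a}>0$ and radius $r_a:=\gamma_{tj_a}/15>0$ in the realized scenario. Thus

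$$z^{LP}\le15\,\mathbb E\sum_a\kappa_td_ar_a. \tag{6}$$

For a set $R$ of requests, define its stage-$t$ load by

$$L_t(R)=\kappa_t\max\Big\{\sum r_aw_a:\ 0\le w_a\le d_a,\ \sum w_a\le h_t\Big\},$$

with sums over the stage-$t$ members of $R$. The load is monotone and subadditive in $R$. If all these members satisfy $\delta(i,j_a)\le u\,r_a$ for some $u<15$, then

$$(15-u)L_t(R)\le v_t(i). \tag{7}$$

**Step 2: classes.** Let $B_a$ be the set of facilities within distance $r_a$ of $j_a$. If $B_a\ne\emptyset$, let $i_a$ minimize $v_t$ over $B_a$. Then $v_t(i_a)>0$, and we say that $a$ has *class* $k\in\mathbb Z$ if $2^k\le v_t(i_a)<2^{k+1}$.

Let $R_k(i)$ be the set of class-$k$ requests with $\delta(i,j_a)\le3r_a$. We claim that

$$\sum_kL_t(R_k(i))\le v_t(i)/4. \tag{8}$$

Write $v=v_t(i)$. By (7), any subset of $\bigcup_kR_k(i)$ has stage-$t$ load at most $v/12$. Call a stage-$t$ member *large* if $\kappa_th_tr_a>v/12$. The large members have total demand below $h_t$, since otherwise their load would exceed $v/12$. So the load is additive on them, and all classes together get at most $v/12$ from them.

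Every other stage-$t$ member has $|v_t(i_a)-v|\le4\kappa_th_tr_a\le v/3$. These members lie in at most two classes, each of load at most $v/12$. This proves (8).

For a request $a$ of class $k$, let $N(a)$ be the set of class-$k$ requests $a'$ with $r_{a'}\ge r_a$ and $B_{a'}\cap B_a\ne\emptyset$. We claim that

$$N(a)\subseteq R_k(i)\ \text{ for all }i\in B_a,\qquad L_s(N(a))\le2^k/5\ \text{ for all }s. \tag{9}$$

The inclusion holds because $\delta(i,j_{a'})\le2r_a+r_{a'}\le 3r_{a'}$. For the bound, let $b$ be a stage-$s$ member of $N(a)$ of least radius. Every stage-$s$ member $a'$ satisfies $\delta(i_b,j_{a'})\le2r_b+2r_a+r_{a'}\le5r_{a'}$. By (7), $10L_s(N(a))\le v_s(i_b)<2^{k+1}$.

**Step 3: discarding requests.** Keep every request with $B_a=\emptyset$. For any other request $a$, of stage $t$ and class $k$, condition on the stage-$t$ outcome. This fixes $r_a$, $B_a$ and $k$. The variables $Z_s=L_s(N(a))$, $s\ne t$, are then independent and lie in $[0,\theta]$, where $\theta=2^k/5$. Let $\bar Z_s$ be their conditional means. Keep $a$ if

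$$\sum_{s\ge\tau,\ s\ne t}\big(Z_s-(e-1)\bar Z_s\big)\le\theta\qquad\text{for all }\tau\in[T]. \tag{10}$$

By convexity, $\mathbb Ee^{Z_s/\theta}\le1+(e-1)\bar Z_s/\theta\le e^{(e-1)\bar Z_s/\theta}$. So, as $\tau$ decreases, the exponential of $1/\theta$ times the left side of (10) is a nonnegative supermartingale starting from 1. By the maximal inequality, $a$ is kept with conditional probability at least $1-1/e$.

**Step 4: a bound in every scenario.** Let $\mathcal K_i$ be the set of kept requests with $i\in B_a$. Fix $i$, $\tau$ and $k$, and consider the class-$k$ members of $\mathcal K_i$ in stages $\tau,\dots,T$. If there are any, let $a$ be one of least radius, and let $t$ be its stage. Then $2^k\le v_t(i)\le F_{ti}\le F_{\tau i}$, and all these members lie in $N(a)$. By (9) and (10), their total load is at most

$$\tfrac25\,2^k+(e-1)\sum_{s\ge\tau}\mathbb EL_s(R_k(i)).$$

Summing over $k$ with $2^k\le F_{\tau i}$, and using (8) and (5), gives

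$$\sum_{s\ge\tau}L_s(\mathcal K_i)\le\Big(\frac45+\frac{e-1}4\Big)F_{\tau i}\le\frac54F_{\tau i}. \tag{11}$$

Now let $(x,y)$ be any integer solution for the realized scenario. If $i\notin B_a$, then $\kappa_tr_a\le c_{tij_a}$. If $X_{ti}\ge1$, the values $y_{tij_a}/X_{ti}$ are feasible in the definition of $L_t(\mathcal K_i)$. Therefore

$$\sum_{a\text{ kept}}\kappa_td_ar_a\le\sum_tc_t\cdot y_t+\sum_{t,i}X_{ti}L_t(\mathcal K_i)\le\sum_tc_t\cdot y_t+\frac54\sum_\tau F_\tau\cdot x_\tau,$$

where the last step uses (11). Taking $(x,y)$ optimal, and then expectations, (6) gives $(1-1/e)z^{LP}/15\le\frac54z^{PI}$. Hence $z^{LP}\le30z^{PI}$. ∎

### Proof of Proposition 2

Color the points with colors from $[K]$. An arriving point takes a color whose nearest earlier point is farthest from it, where unused colors are at infinite distance. Let the seed be $(\chi,\chi')$, and call the points of color $\chi$ *hubs*. All ties are broken by a fixed rule.

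**Lemma 1.** *In a ball of radius $r$, every point except the first $K$ to arrive has an earlier hub within distance $4r$.*

*Proof.* If the first $K$ points have distinct colors, one of them is a hub. Otherwise two of them share a color. When the later of the two arrived, its farthest color was within distance $2r$. So every color was already present within distance $3r$ of the center. ∎

Place one unit at every hub. Attach each point $p$ permanently to the nearest hub present just after its arrival, and call the distance $\Delta_p$ its *value*. If there is no hub yet, $p$ stays unassigned.

For each hub, we organize its attached points into *groups* $G_1,\dots,G_{n+1}$ and *lists* $\mathcal L_1,\dots,\mathcal L_n$. The groups $G_1,\dots,G_n$ are full: each has $K$ points, carrying the labels $1,\dots,K$. The last group has fewer than $K$ points. A newly attached point $p$ is handled as follows.

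- If some full group has maximum value greater than $\Delta_p$, take the first such group $G_\ell$. Remove a point of maximum value from it and append that point to $\mathcal L_\ell$. Put $p$ in its place, with the same label.
- Otherwise, add $p$ to the last group with the next free label. If that group becomes full, start a new empty one.

Two invariants hold by induction.

1. All values in a group are at most all values in later groups. Indeed, an inserted value is at least the maximum of each earlier group, and it is below the value it replaces, if any.
2. The maximum of a full group never increases. Hence the values along $\mathcal L_\ell$ are nonincreasing, and each is at least every current value in $G_\ell$.

Place a *label unit* at a point when it receives label $\chi'$. Place a *list unit* at a point when it enters a list at a position congruent to $\chi'$ modulo $K$.

Colors do not depend on the seed. Labels and positions do not depend on $\chi'$. So a point receives each of the three kinds of unit with probability at most $1/K$. This proves (i).

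For (ii), use the following assignment.

- Assign $G_1$ to the hub's unit.
- For $\ell\ge1$, assign $G_{\ell+1}$ to the label unit currently in $G_\ell$.
- Assign each point of $\mathcal L_\ell$ to the first list unit at or after it in that list. Fewer than $K$ points have no such unit. Assign those to the label unit currently in $G_\ell$.

No unit receives more than $2K$ points. By the invariants, each attached point $p$ is assigned to a unit within distance $\Delta_p$ of its hub, hence within $2\Delta_p$ of $p$. By Lemma 1, all but $K$ points of a ball of radius $r$ have $\Delta_p\le4r$. Their units are within distance $9r$ of the center. ∎

### Proof of Theorem 3

**Part (a).** Each rounding along a path feeds at most $10\Gamma M$ points to Proposition 2, and there are $K^2$ seeds. So the algorithm runs in polynomial time. Property (ii) still holds when surplus points are included. By (i), a rounding $\hat X$ of $X$ satisfies

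$$\mathbb E\hat X_i\le3\Gamma X_i/K+\mathbf 1\{X_i>10\}\le21.2\,X_i. \tag{12}$$

*Allocation.* Fix any seeds and an arc $\omega\in\mathcal O(m)$, and drop the subscripts $m$ and $\omega$. For each site with $d_j>0$, let $r_j=7\sum_i\delta(i,j)y_{ij}/d_j$. Define

$$u_{ij}=\frac{y_{ij}}{d_j(S_i+x_i)}\quad\text{if }y_{ij}>0\text{ and }\delta(i,j)\le r_j,\qquad u_{ij}=0\ \text{ otherwise}.$$

The constraints of (3) and Markov's inequality give

$$u_{ij}\le1,\qquad\sum_jd_ju_{ij}\le h_{ti},\qquad\sum_i(S_i+x_i)u_{ij}\ge6/7. \tag{13}$$

There are two families of points, those of $S$ and those of $x$. Give every point at facility $i$ the weight $u_{ij}$ for site $j$. The total weight for $j$ is at least $6\Gamma/7-2M\ge6K$, so one family has weight at least $3K$.

In that family, delete the at most $K$ exceptional points of the ball of radius $r_j$ around $j$. At least $2K$ weight remains. Divide $d_j$ among the remaining points in proportion to their weights, and send each share to the point's unit.

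By (13), a point at $i$ carries at most $h_{ti}/(2K)$ demand over all sites. Under (U), each unit therefore carries at most $h_t$, so the allocation is feasible. The demand of $j$ travels at most $9r_j$. Hence

$$c_t\cdot\hat y_\omega\le63\,c_t\cdot y_\omega. \tag{14}$$

*Cost.* The recursion for $S$ in (3) gives

$$A:=\sum_m\pi_mf_t\cdot S_m=\sum_m\pi_m\sum_{\omega\in\mathcal O(m)}\pi_\omega F_{t+1}\cdot x_\omega.$$

By (12), the plan chosen in Step 2 costs at most $21.2A$. In Step 3, the sum of the two ratios has mean at most $42.4$, so each ratio is at most $42.4$ for the chosen seed. A zero denominator forces a zero numerator, again by (12).

The second term of (1) is therefore at most $42.4A$. By (14), and by monotonicity and homogeneity of $\rho_m$, the third term is at most $63(z^{LP}-A)$. The total is at most $63.6\,z^{LP}$.

**Part (b).** We first round a single vector $X$. Create points and serve surplus points as before. Feed the other points to the coloring in nondecreasing order of $\phi_i/h_i$. Attach each point to the nearest hub present just after its arrival, if there is one. Write $\phi_p$ and $h_p$ for the data of the facility of a point $p$. At a hub $q$, buy

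$$\Big\lceil\sum_{p\text{ attached to }q}\frac{h_p}{2Kh_q}\Big\rceil$$

units. Since $\phi_q/h_q\le\phi_p/h_p$, their $\phi$-cost is at most $\phi_q+\sum_p\phi_p/(2K)$. Each point is a hub for exactly one color. So the best color gives

$$\phi\cdot\hat X\le\big(3\Gamma/(2K)+0.1\big)\,\phi\cdot X=10.65\,\phi\cdot X.$$

Every attached or surplus point $p$ now has capacity $h_p/(2K)$ reserved for it. By Lemma 1, all but $K$ points of a ball of radius $r$ have this capacity within distance $5r$ of the center. The allocation argument of part (a) therefore applies, and (14) holds.

Round each top-up in this way. For the plan, let $\bar\beta_t=\sum_{s\ge t}\beta_s$, and call the stages with $2^{\ell-1}<\bar\beta_t\le2^\ell$ an *epoch*. In the first stage of each epoch, buy a fresh rounding of the plan vector of its last stage. The points of that vector include the points of $S_t$ for every $t$ in the epoch, so the allocation remains feasible.

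An increment $S_t-S_{t-1}$, with $S_0=0$, is included in its own epoch and in all later ones. The lifetime price multipliers of these purchases sum to at most $2^{\ell+1}<4\bar\beta_t$. Since $A=\sum_t\bar\beta_t\,\phi\cdot(S_t-S_{t-1})$, the plan costs at most $42.6A$. The total cost is at most $(42.6+10.65)A+63(z^{LP}-A)\le64z^{LP}$. ∎

### Proof of Theorem 4

We first choose hubs without a seed.

**Lemma 2.** *There is a deterministic polynomial-time online rule that selects hubs among the arrived points and never removes them, with two properties. After $n$ arrivals there are at most $2n/K$ hubs. Every ball of radius $r$ that is centered at a site and contains at least $2K$ points has a hub within distance $15r$ of its center.*

*Proof.* Let $\sigma_p$ be the distance from $p$ to its $K$-th nearest earlier point, or $\infty$ if there are fewer than $K$ earlier points. Call $p$ *needy* if $\sigma_p<\infty$ and no hub is within distance $3\sigma_p$ of $p$.

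After each arrival, while some ball with center $j$ and radius $r$ violates the second property, perform a *repair*. The points of this ball after its first $K$ have $\sigma_p\le2r$. There are at least $K$ of them, and all are needy. Scan them in nondecreasing order of $\sigma_p$, and make each one that is still needy a hub.

Afterwards none of them is needy, and $j$ has a hub within distance $7r$. A point never becomes needy again, so there are at most $n/K$ repairs.

Say that a hub $q'$ *refines* a hub $q$ if $q'$ was selected later and $\delta(q,q')\le\sigma_q+2\sigma_{q'}$. This cannot happen within one repair, where $\delta(q,q')>3\sigma_{q'}$ and $\sigma_{q'}\ge\sigma_q$. The balls of radius $\sigma_q$ around unrefined hubs $q$ are disjoint, and each contains at least $K$ points. So there are at most $n/K$ unrefined hubs.

It remains to show that a repair refines at most one previously unrefined hub. Suppose it refines both $q_1$ and $q_2$, where $q_2$ was selected later. Then $15r<\delta(q_\ell,j)\le\sigma_{q_\ell}+5r$ for $\ell=1,2$. It follows that $\sigma_{q_2}>10r$, and

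$$\delta(q_1,q_2)\le\sigma_{q_1}+\sigma_{q_2}+10r\le\sigma_{q_1}+2\sigma_{q_2}.$$

So $q_2$ had already refined $q_1$. ∎

Now take $K=90M$ and $\Gamma=722M$. Going down the tree, represent $S_n$ by points and serve the surplus points as in Section 4.2.

For each integer $k$ from $\lfloor\log_2\min_i\phi_i\rfloor$ to $\lfloor\log_2\max_i\phi_i\rfloor$, run a separate copy of Lemma 2, called *level* $k$, on the non-surplus points with $\phi_p\ge2^k$. Attach each such point, just after its arrival, to the nearest level-$k$ hub, if there is one. For each hub, maintain one unit per $2K$ attached points, rounded up. These units are bought at the facility nearest to the hub among those with $\phi_i<2^{k+1}$.

*Maintenance.* If level $k$ has received $n_k$ points, it holds at most $2n_k/K+n_k/(2K)$ units. The total $\phi$-cost of all units at node $n$ is therefore at most

$$\frac5K\sum_k2^kn_k+\frac1{2K}\sum_{p\text{ surplus}}\phi_p+0.1\,\phi\cdot S_n\le\Big(\frac{10\Gamma}K+0.1\Big)\phi\cdot S_n\le81\,\phi\cdot S_n.$$

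Here we used that $\sum_{k:\,2^k\le\phi_p}2^k\le2\phi_p$ for each point $p$. Multiplying by $\beta_t$ bounds the maintenance cost.

*Allocation.* On the arc into $n$, let $r_j=2\sum_i\delta(i,j)y_{ij}/d_j$, and define $u_{ij}$ as before with $S_n$ in place of $S+x$. The total weight for $j$ is at least $\Gamma/2-M=4K$.

Let $i^*$ minimize $\phi_i$ among the facilities within distance $r_j$ of $j$, and let $k=\lfloor\log_2\phi_{i^*}\rfloor$. Every non-surplus point in this ball belongs to level $k$. By Lemma 2, each of them except the first $2K$ is attached to a hub within distance $16r_j$ of itself, hence within $17r_j$ of $j$. That hub is within $18r_j$ of $i^*$, and $\phi_{i^*}<2^{k+1}$. So its units are within distance $35r_j$ of $j$.

After the first $2K$ points are deleted, at least $2K$ weight remains. Route $d_j$ through the remaining points in proportion to their weights, using their level-$k$ or dedicated units. Each point carries at most $h_t/(2K)$, so no unit is overloaded. The allocation cost is at most $70\,c_t\cdot y_\omega$. ∎
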